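# A Square Root Law for Embedding Fourier Series in Single Hidden Layer Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cosine squasher network can reproduce all terms of degree exactly $K$ of a bivariate Fourier series with $O(K^2)$ hidden units and small connection strengths. This paper determines, up to powers of $\log K$, how many units are needed when the absolute output weights may sum to $\Delta$. The answer is $K^2/\sqrt{\log\Delta}$ until $\log\Delta$ is nearly $K$. At that point the number drops abruptly from $K^{3/2}$ to $K$. The upper bound comes from a construction in which neighboring frequencies share their units. The lower bound holds for one explicit series at constant relative error, with no restriction on the inner weights. Together they give, for a class of smooth functions, the exact approximation exponent as a function of the growth of $\Delta$.

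Key words: Cosine Squasher, Fourier Series, Embedding, Weight Bounds, Lower Bounds

## 1. Introduction.

Gallant and White (1988) showed that a network of cosine squashers can assemble a sinusoid from its half periods, one hidden unit for each. McCaffrey and Gallant (1991) counted the units this takes for a whole Fourier series and derived convergence rates from the count. Their networks are limited by two resources, the number $q$ of hidden units and a bound $\Delta$ on the connection strengths. They take $\Delta$ just large enough to admit the embedding. This paper asks how many units are saved if $\Delta$ is taken larger.

We answer the question for the terms of a single degree $K$ in two variables. These span a space of dimension $4K$, yet the embedding spends on the order of $K^2$ units on them. Larger weights turn out to save a factor of $\sqrt{\log\Delta}$, and no more, over almost the whole range $\log\Delta\le K$. The remaining factor of $\sqrt K$ is then saved all at once.

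Large weights have been used before. Mhaskar (1996) obtains polynomials from divided differences of nearly identical units, and Berry (1994) describes how slow waves with huge coefficients can imitate a fast one. Our constructions start from these ideas. Vardi and Shamir (2020) study whether large weights matter in high dimensions, up to polynomial changes in width. Li et al. (2026) give sharp trade-offs for networks that decode digits stored in their parameters.

Lower bounds in terms of both width and weights usually come from metric entropy (Petrova and Wojtaszczyk, 2023). For a space of dimension $4K$, entropy cannot force more than about $K$ units. Another approach localizes each unit in direction, or in direction and position (Candès, 1999; Eldan and Shamir, 2016; Wang, 2026). We use test functions of that kind. Localization alone does not give the square root, because a unit with weight $\Delta$ is felt about $\log\Delta$ wavelengths away. The new ingredient is a limit on the cancellation that can occur inside a network whose output is bounded. We know of no earlier upper or lower bound exhibiting the square root law.

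Section 2 fixes notation and states the main theorem. Section 3 gives the constructions. Section 4 gives the lower bound and the resulting convergence rates, and Section 5 lists what remains open. All proofs are in the appendix.

## 2. Background.

Inputs range over $\mathcal X=[-\pi,\pi]^2$, and $\|\cdot\|_2$ is the norm of $L_2(\mathcal X)$. The cosine squasher $\psi(u)$ equals $0$ for $u\le-\pi/2$, equals $(1+\sin u)/2$ for $|u|\le\pi/2$, and equals $1$ for $u\ge\pi/2$. Let $\Lambda(q,\Delta)$ be the set of networks

$$g(x)=\beta_0+\sum_{i=1}^q\beta_i\psi(\gamma_i'x+\gamma_{i0}),\qquad \sum_{i=0}^q|\beta_i|\le\Delta .$$

McCaffrey and Gallant also require $\sum|\gamma_{ij}|\le\Delta q$. Our constructions meet this requirement, and our lower bounds do not use it. The two lines on which the argument of a unit equals $\pm\pi/2$ are called its *joints*.

For $k\in\mathbb Z^2$ put $|k|=|k_1|+|k_2|$. A *shell* of degree $K$ is a function

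$$h(x)=\sum_{|k|=K}a_k\cos(k'x+\theta_k).$$

Fix $A\ge1$. Let $q(K,\Delta)$ be the size of the smallest hidden layer that reproduces every shell of degree $K$ with $\sum|a_k|\le1$, uniformly on $\mathcal X$ to within $K^{-A}$, using output weights with $\sum|\beta_i|\le\Delta$. The Gallant–White embedding reproduces each term exactly with $O(K)$ units of total weight $O(K)$. Hence $q(K,\Delta)=O(K^2)$ for $\Delta\ge K^2$.

Throughout, $K$ is large and

$$\ell=\log K,\qquad L=\log\Delta .$$

The letters $c$ and $C$ denote positive constants that depend at most on $A$ and may change from line to line.

**Theorem 0.**

a. If $2\ell\le L\le K/\ell^2$, then
$$c\,\ell^{-5}\frac{K^2}{\sqrt{L}}\le q(K,\Delta)\le C\ell^{3}\frac{K^2}{\sqrt{L}} .$$

b. If $L\ge CK\ell^2$, then $K\le q(K,\Delta)\le CK\ell$. □

Part a is the main result. Part b is much easier, and shows that the law ends in a jump.

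We work in the coordinates $t=x_1$ and $s=x_2-x_1$. Up to sign and the reflection $x_2\mapsto-x_2$, the phases $k'x$ with $|k|=K$ are

$$Kt+js,\qquad j=0,\dots,K .$$

For upper bounds it therefore suffices to reproduce the functions $e^{i(Kt+js)}$ with complex output weights and take real parts. Fourier transforms are $\hat v(\xi)=\int v(t)e^{-i\xi t}dt$.

## 3. Upper bounds on the number of hidden units.

Both constructions extrapolate along a hyperbola $uv=\eta$. On one arm, near $u=1$, the functions involved are small networks. On the other arm, where $u$ is tiny, the coordinate $v$ runs through the required frequencies.

**Lemma 1.** Let $M\ge1$ and $M_0\ge0$ be integers, let $R\ge4$, $0<\eta\le1/(4M)$ and $0<\sigma\le1/(2M)$, and put $u_\mu=1-\mu\sigma$ for $\mu=1,\dots,M$. For each $u_*\in[\eta/2,\eta]$ there are numbers $\omega_\mu$, with $|\omega_\mu|\le(2/\eta)^{M_0}\sigma^{-M}$, having the following property. If $H$ is holomorphic on $\eta/4\le|u|\le R$ and is bounded by $A_0$ on the inner circle and by $A_1$ on the outer circle, then

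$$\Big|H(u_*)-\sum_\mu\omega_\mu H(u_\mu)\Big|\le C\big\{A_02^{-M_0}+A_1(2R/\eta)^{M_0}R^{-M/2}\big\}.\qquad\square$$

Applied to units whose joints miss $\mathcal X$, the lemma gives the following.

**Theorem 1.** If $L\ge CK\ell^2$, then $q(K,\Delta)\le CK\ell$. □

With smaller weights an extrapolation is accurate over only about $L$ wavelengths, so it must be renewed at joints inside $\mathcal X$. Extrapolating to order $n$ in the direction of a unit differentiates its joints $n$ times, which would produce enormous spikes. We prevent this by using only about $n$ directions and spending about $n$ units per direction to make each renewal smooth. A renewal then costs $n^2$ units, lasts $n^2$ wavelengths, and serves $n$ frequencies. This is where $n\approx\sqrt L$ comes from.

**Theorem 2.** If $\Delta\ge K^2$, then $q(K,\Delta)\le C\ell^3K^2/\sqrt{\min(L,K)}$. □

## 4. A lower bound and convergence rates.

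The lower bound holds even when the hidden layer is chosen for the single function

$$f_K=\frac1{K+1}\sum_{j=0}^K\cos(Kt+js),\qquad \|f_K\|_2^2=\frac{2\pi^2}{K+1}.$$

**Theorem 3.** There is an absolute constant $c>0$ with the following property. If $\ell\le L\le K/\ell^2$ and $q\le cK^2/(\ell^5\sqrt L)$, then $\|f_K-g\|_2\ge c\|f_K\|_2$ for every $g\in\Lambda(q,\Delta)$. □

For the lemmas below, fix $g\in\Lambda(q,\Delta)$ with $q\le K^2$, $\ell\le L\le K/\ell^2$ and $\|f_K-g\|_2\le1$.

*Joints.* Put $\kappa(u)=(1-\cos u)/2$. Then

$$\psi(u)=\kappa(u+\pi/2)1_{u>-\pi/2}+\kappa(u-\pi/2)1_{u>\pi/2},\qquad \psi(-u)=1-\psi(u).$$

So, apart from a function of $s$ alone, $g$ is a sum over at most $2q$ joints $\nu$ of terms $\beta_\nu\kappa_\nu^+(t+y_\nu s)$. Here

$$\kappa_\nu^{\pm}(t)=\pm\kappa(\lambda_\nu(t-t_\nu))\,1_{\pm(t-t_\nu)>0},\qquad\lambda_\nu>0 .$$

The two joints of a unit have the same weight $\beta_\nu$, frequency $\lambda_\nu$ and *slope* $y_\nu$. Their *intercepts* $t_\nu$ differ by $\pi/\lambda_\nu$.

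Within $|t|\le2$, a joint with $|y_\nu|>K^4$ occupies an interval of $s$ of length at most $4K^{-4}$. We can therefore move the origin of $s$ by at most $1/K$ so that no such joint meets the strip $|t|\le2$, $|s|\le K^{-4}$. The terms of $f_K$ then acquire phases $\theta_j$ with $|\theta_j|\le1$. The box $\mathcal B=\{|t|\le2,\ |s|\le1/2\}$ still lies in $\mathcal X$.

Order the intercepts and cut the list at every gap longer than $K^{-4}$. The pieces whose convex hulls meet $[-1,1]$ are called *blocks*. A block has diameter at most $2K^{-2}$, and its slopes are at most $K^4$ in modulus. A *group* consists of all joints of one block whose slopes lie, modulo 1, in a given set.

*Kernels.* Fix an even probability density $\rho$ on $[-1,1]$ with $|\hat\rho(\xi)|\le Ce^{-2\sqrt{|\xi|}}$; a standard Gevrey bump will do. Put $\rho_\varepsilon(t)=\rho(t/\varepsilon)/\varepsilon$ and $\varepsilon_0=e^{-8\ell^2}$.

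Let $\Omega$ be the probability density proportional to $\prod_{j=1}^K\operatorname{sinc}^2(Kt/(800j\ell))$, where $\operatorname{sinc}u=(\sin u)/u$. Its Fourier transform is supported in $|\xi|\le K/200$. Counting the factors whose argument exceeds $e$ gives

$$\int_{|t|\ge r}\Omega\le Ke^{-cKr/\ell},\qquad0\le r\le1. \tag{1}$$

Put $a_0=1_{[-2,2]}*\Omega$ and write $a_0(y)=\int\alpha_0(\zeta)e^{i\zeta y}d\zeta$. Then $0\le a_0\le1$ and $|\alpha_0|\le1$. Also $a_0\ge1/2$ on $[0,1]$, and $\sum_{n\in\mathbb Z}a_0(y+n)=4$.

For a function $\varphi=\sum\varphi_ne_n$ of period 1, where $e_n(y)=e^{2\pi iny}$, define

$$\|\varphi\|_{(R)}=\sum_n|\varphi_n|e^{\sqrt{|n|/R}} .$$

This norm is submultiplicative.

*Transforms of groups.* For a group $G$ define

$$U_G^\pm(t;\varphi)=\sum_{\nu\in G}\beta_\nu a_0(y_\nu)\varphi(y_\nu)\kappa_\nu^\pm(t),$$

$$F_G(\xi;\varphi)=\sum_{\nu\in G}\beta_\nu a_0(y_\nu)\varphi(y_\nu)\frac{\lambda_\nu^2e^{-it_\nu\xi}}{2i\xi(\lambda_\nu^2-\xi^2)} .$$

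Away from $0$ and the points $\pm\lambda_\nu$, $F_G$ is the Fourier transform of $U_G^\pm$. If $\lambda_\nu>\pi K^4$, both joints of the unit lie in $G$. Their two fractions then add up to $1/(i\xi)$ times the transform of a probability density on $[-2,2]$. Consequently $F_G$ is holomorphic, and

$$|F_G(\xi;e_n)|\le C\Delta,\qquad\text{for }|\xi|\ge K^5,\ |\operatorname{Im}\xi|\le1. \tag{2}$$

The size of a group at high frequencies is measured by

$$[G,\varphi]_X=\sup\big\{|F_G(\xi;\varphi e_n)|/|\xi|:\ n\in\mathbb Z,\ \xi\in\mathbb R,\ |\xi|\ge X(1+|n|)\big\},\qquad [G]_X=[G,1]_X .$$

The first lemma is a form of the uncertainty principle of Donoho and Stark (1989).

**Lemma 2.** Let $T$ be a distribution supported on at most $N$ points. Suppose $|\hat T(\xi)|\le B(1+|\xi|)^r$ for $|\xi|\ge X$, where $r,X\ge1$. If $\varepsilon\le1/(2NX)$, then both $\|T*\rho_\varepsilon\|_\infty$ and $\sup_{|\xi|\le X}|\hat T(\xi)|$ are at most $B(Cr^2/\varepsilon)^{r+1}$. □

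Because $g$ is bounded in $L_2$, each block is small at high frequencies, however large its weights are.

**Lemma 3.** Every block $G$ satisfies $[G]_{K^{12}}\le C$. □

The next lemma is the heart of the argument. It says that a group of $N$ joints can be taken apart by slope, at resolution $1/R$, at a price of only $R^{C\sqrt N}$.

**Lemma 4.** Let $G$ have $N$ joints and satisfy $[G]_X\le B$, where $X\ge K^{12}$ and $B\ge1$. If $R\ge K^2X$, then

$$[G,\varphi]_{K^2X}\le BR^{C\sqrt N}\|\varphi\|_{(R)} .\qquad\square$$

Finally, a bound at high frequencies controls all frequencies.

**Lemma 5.** If $G$ has $N$ joints and $[G,\varphi]_X\le B$ with $K^{12}\le X\le e^{7\ell^2}$, then $|\rho_{\varepsilon_0}*U_G^\pm(\cdot;\varphi)|\le Be^{CN\ell^2}$ on $[-2,2]$. □

Roughly, these lemmas split the network into groups such that a group of $N$ joints is felt over $\min(N,L)$ wavelengths and in $\sqrt N$ directions. The product is at most $N\sqrt L$, while $f_K$ has $K$ wavelengths in each of $K$ directions.

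The theorems translate into convergence rates. For $m>0$, let $\mathcal F_m$ consist of the lacunary series $\sum_{K=1,2,4,\dots}h_K$, where $h_K$ is a shell of degree $K$ and $\sum K^{2m}\|h_K\|_2^2\le1$. This is a bounded subset of the Sobolev space of order $m$.

**Corollary 1.** Let $0<\theta\le1$ and $\Delta=\exp(q^\theta)$. As $q\to\infty$,

$$\sup_{f\in\mathcal F_m}\ \inf_{g\in\Lambda(q,\Delta)}\|f-g\|_2=q^{-m\max\{1/2+\theta/4,\ \theta\}+o(1)} .\qquad\square$$

## 5. Summary and Directions for Further Research.

For polynomial $\Delta$, the Gallant–White count for a shell is optimal up to logarithms. Beyond that range there are two regimes. While the joints are needed, the saving is $\sqrt{\log\Delta}$. Once $\log\Delta$ passes $K$, the joints can be moved out of the domain, and the count falls to about the dimension of the space.

The entropy bound of McCaffrey and Gallant is of order $q\log\Delta$. Along the optimal curve this product is about $K^2$ for polynomial weights, rises to $K^{5/2}$, and returns to $K^2$ just after the jump. Intermediate weights thus save units but make that bound worse.

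The powers of $\ell$ in Theorem 0 are surely not optimal, and the window $K/\ell^2<L<CK\ell^2$ in which the jump occurs is not resolved here. The law for full shells in three or more variables is also open. So is the case of the logistic function, since both halves of our proof use the fact that a unit is piecewise sinusoidal.

## Mathematical Appendix.

**Proof of Lemma 1.** Let $W(u)=u^{-M_0}\prod_\mu(u-u_\mu)$. Integrate

$$\frac{H(u)W(u_*)}{2\pi i\,W(u)(u-u_*)}$$

over the boundary of the annulus. By the residue theorem the result is $H(u_*)-\sum\omega_\mu H(u_\mu)$, where

$$\omega_\mu=\Big(\frac{u_\mu}{u_*}\Big)^{M_0}\prod_{\mu'\ne\mu}\frac{u_*-u_{\mu'}}{u_\mu-u_{\mu'}} .$$

The ratio $|W(u_*)/W(u)|$ is at most $2^{-M_0}(1-\eta/2)^{-M}\le C2^{-M_0}$ on the inner circle. It is at most $(2R/\eta)^{M_0}(R-1)^{-M}$ on the outer circle. On both circles $|u-u_*|\ge|u|/2$, and the bound follows. □

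**Proof of Theorem 1.** Take $R=4$, $\eta=K^{-A-2}$, $\sigma=K^{-3}$ and

$$H(u)=\exp\{iK[(1-u)(t-s)+\eta s/u]\}.$$

On $\mathcal X$ we have $A_0,A_1\le e^{CK}$. At $u_*=\eta/(1+j/K)$ we have $H(u_*)=e^{i(Kt+js)}+O(K\eta)$. Take $M_0$ to be a large multiple of $K$, and then $M$ to be a large multiple of $K\ell$. The error in Lemma 1 is then at most $e^{-K}$, and $\sum|\omega_\mu|\le e^{CK\ell^2}$.

Each $H(u_\mu)$ equals $e^{iv}$ for a linear function $v$ with $|v|\le\pi/4$ on $\mathcal X$. It is therefore a combination of $1$ and $\psi(v\pm\pi/4)$ with bounded coefficients. These $2M$ units do not depend on $j$. □

**Proof of Theorem 2.** Let $n$ be an integer with $n\ge(A+1)\ell$ and $n^2\ell^3\le K$, and let $|j_0|\le K$. We show that $CK$ units, with total weight $\exp(Cn^2\ell^3)$, reproduce every function

$$e^{i(Kt+(j_0+vn)s)},\qquad1\le v\le2,$$

to within $Ce^{-n}$.

This suffices. Take $n=\lfloor c\sqrt{\min(L,K)/\ell^3}\rfloor$ and use $CK/n$ values of $j_0$. If this $n$ is below $(A+1)\ell$, then $L\le C\ell^5$, and the Gallant–White embedding already gives the bound.

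Put $\tau=t+j_0s/K$, so that $|\tau|\le3\pi$. Set

$$M_0=40n,\quad M=C_1n,\quad r=\lceil C_2n\ell\rceil,\quad d=\lceil C_3r\ell\rceil,$$
$$R=2^d,\quad\eta=e^{-18d},\quad\delta=nd/K .$$

The integer constants are chosen in the order $C_3,C_1,C_2$. For large $K$ we have $1/K\le\delta\le1$. Let $\tau_j=-10+j\delta$, $j\ge0$, be the knots in $[-10,10]$.

*Local pieces.* Let $T_d$ be the Chebyshev polynomial of degree $d$, and define

$$Q(\lambda)=\frac{T_d(10\lambda)}{T_d(10K)},\qquad V(\lambda)=\frac{Q(\lambda)-1}{Q'(K)(\lambda-K)},$$

$$E_j(u,\tau)=e^{iK\tau_j}\sum_{Q(\lambda)=1-u}V(\lambda)^ne^{i\lambda(\tau-\tau_j)} .$$

The sum runs over the $d$ roots with multiplicity, so $E_j$ is entire in $(u,\tau)$. The polynomial $V$ equals 1 at $K$ and vanishes at the other roots of $Q=1$. Hence $E_j(0,\tau)=e^{iK\tau}$.

The zeros of $Q$ lie in $[-0.1,0.1]$. It follows that $KQ'(K)\ge1$, that $|V|\le4^d$ on $|\lambda|\le3K$, and that all roots of $Q=1-u$ lie in this disc when $|u|\le R$. Thus, for complex $\tau$ with $|\tau-\tau_j|\le2\delta$,

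$$|E_j(u,\tau)|\le e^{Cnd}\qquad(|u|\le R).$$

Now let $|u|\le e^{-16d}$, and consider a term $V(\lambda)^ne^{i(\lambda-K)(\tau-\tau_j)}$ of $E_je^{-iK\tau}$.

- If $|\lambda-K|\ge Ke^{-8d}$, then $|V(\lambda)|=|u|/(Q'(K)|\lambda-K|)\le e^{-8d}$. The exponential is at most $e^{8nd}$, so the term is at most 1.
- If $|\lambda-K|<Ke^{-8d}$, Cauchy's estimate gives $|V(\lambda)|\le1+C4^de^{-8d}$. The term is then at most $C$.

So $|E_je^{-iK\tau}|\le Cd$. By the Schwarz lemma in $u$,

$$|E_j(u,\tau)-e^{iK\tau}|\le e^{-d}\qquad(|u|\le\eta,\ |\tau-\tau_j|\le2\delta,\ |\operatorname{Im}\tau|\le1/K).$$

*Smooth renewal.* For $j\ge1$ let $J_j=E_j-E_{j-1}$. Let $P_j$ be the Taylor polynomial of $J_j$ of degree below $r$ in the variable $z=e^{i(\tau-\tau_j)/(10r)}-1$. The disc $|z|\le1/(20rK)$ corresponds to points with $|\tau-\tau_j|\le1/K$. Hence $P_j$ is a sum of $r$ exponentials with frequencies in $[0,0.1]$, whose coefficients have total modulus at most $K^{Cr}\sup_{|\tau-\tau_j|\le1/K}|J_j|$. Define

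$$Y(u,\tau)=E_0+\sum_{j\ge1}(J_j-P_j)1_{\tau>\tau_j}.$$

As a function of $\tau$, $Y$ has $r-1$ continuous derivatives and a bounded $r$th derivative on $[-10,10]$. On $[\tau_j,\tau_{j+1}]$ it equals $E_j-\sum_{j'\le j}P_{j'}$. Apply Cauchy's estimates on discs of radius $1/K$, and choose $C_3$ so that the factors $K^{Cr}$ are at most $e^{d/2}$. For $0\le\nu\le r$ this gives

$$|\partial_\tau^\nu Y|\le e^{Cnd}\quad(|u|\le R),\qquad|\partial_\tau^\nu(Y-e^{iK\tau})|\le e^{-d/2}\quad(|u|\le\eta), \tag{A.1}$$

where $C$ is absolute.

*Extrapolation.* Put $w(u)=\eta ns/(Ku)$ and

$$H(u)=\sum_{\nu<r}\partial_\tau^\nu Y(u,\tau)\,w(u)^\nu/\nu! .$$

On the annulus of Lemma 1 we have $K|w|\le8\pi n$ and $|w|\le1$. By (A.1),

$$|H(u)-e^{iK(\tau+w(u))}|\le Ce^{-r}\qquad(\eta/4\le|u|\le\eta).$$

In particular $H(\eta/v)$ is within $Ce^{-r}$ of the target, and we may take $A_0=e^{26n}$ and $A_1=e^{Cnd}$. Take $\sigma=1/(2MT_d(10K))$. For large $C_1$ the error in Lemma 1 is at most $Ce^{-n}$, and $\sum|\omega_\mu|\le e^{Cnd\ell}$.

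At the nodes $|w(u_\mu)|\le\eta$, so Taylor's theorem gives

$$|H(u_\mu)-Y(u_\mu,\tau+w(u_\mu))|\le e^{Cnd}\eta^r .$$

For large $C_2$ it follows that $\sum_\mu\omega_\mu Y(u_\mu,\tau+w(u_\mu))$ is within $Ce^{-n}$ of the target. Only the coefficients $\omega_\mu$ depend on $v$, and each $\tau+w(u_\mu)$ is a real linear function of the input.

*Counting units.* The equation $Q(\lambda)=1-u_\mu$ reads $T_d(10\lambda)=\mu/(2M)$, so its roots are real and lie in $[-0.1,0.1]$. Also $J_j-P_j$ vanishes at $\tau_j$. Thus $Y(u_\mu,\cdot)$ is a constant plus a combination of at most $d+r$ functions per knot of the form

$$(e^{i\lambda(\tau-\tau_j)}-1)1_{\tau>\tau_j}=(-2\psi\pm2i\psi')\big(|\lambda|(\tau-\tau_j)-\pi/2\big).$$

This identity holds on $[-10,10]$ because $20|\lambda|<\pi$. Since $\psi'$ is Lipschitz, it may be replaced by a difference quotient of $\psi$ with step $e^{-Cnd\ell}$, at a total cost of $e^{-n}$. The number of units is at most $2M(d+r)(20/\delta+1)\le CK$. Their total weight is at most $e^{Cnd\ell}\le\exp(Cn^2\ell^3)$. □

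**Proof of Lemma 2.** The function $v=T*\rho_\varepsilon$ is supported on a set of measure at most $2N\varepsilon\le1/X$. Therefore

$$\int_{-X}^X|\hat v|\le2X\|v\|_1\le2\|v\|_\infty\le\pi^{-1}\|\hat v\|_1 .$$

It follows that

$$\|v\|_\infty\le\|\hat v\|_1\le2\int_{|\xi|\ge X}|\hat v|\le CB\int(1+|\xi|)^re^{-2\sqrt{\varepsilon|\xi|}}d\xi\le B(Cr^2/\varepsilon)^{r+1}.$$

For $|\xi|\le X$ we have $\hat\rho(\varepsilon\xi)\ge1/2$, so $|\hat T(\xi)|\le2\|v\|_1\le2\|v\|_\infty$. □

**Proof of Lemma 3.** Put $\delta=K^{-4}$, fix $|s|\le K^{-10}$, and let $g_G(t,s)=\sum_{\nu\in G}\beta_\nu\kappa^+_\nu(t+y_\nu s)$. Let $\chi$ be the convolution of $\rho_{\delta/8}$ with the indicator of the $3\delta/8$-neighborhood of the hull of the block.

Joints of slope at most $K^4$ lie within $K^{-6}$ of their intercepts, and the other joints miss the strip. So the joints that cross the support of $\chi$ are exactly those of $G$. None crosses the two intervals of length $\delta/4$ on which $\chi$ varies.

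On these two intervals $g(\cdot,s)$ agrees with exponential sums $p_-$ and $p_+$. Their frequencies are at most $4\pi/\delta$ in modulus, and their coefficients have total modulus at most $C\Delta$. Let $\chi_+$ be the part of $1-\chi$ to the right of the block. Then

$$g_G=\chi g-\chi p_-+\chi_+(p_+-p_-).$$

By the decay of $\hat\rho$, the last two terms have transforms in $t$ bounded by $C\Delta e^{-cK^4}$ for $|\xi|\ge K^{12}$. For such $\xi$,

$$|\hat g_G(\xi,s)|\le1+\int_{-2}^2|g(t,s)|\,dt .$$

If $|\xi|\ge K^{12}(1+|n|)$, the identity

$$F_G(\xi;e_n)=\int\alpha_0(\zeta)\,\hat g_G\big(\xi,(2\pi n+\zeta)/\xi\big)\,d\zeta$$

involves only $|s|\le K^{-10}$. Its modulus is at most $|\xi|(1+\iint_{\mathcal B}|g|)\le C|\xi|$. □

The next proof uses the familiar device of an auxiliary polynomial found by counting coefficients. It also uses the Mahler measure $\mathrm M(p)=|p_*|\prod\max(1,|z_j|)$ of a polynomial with leading coefficient $p_*$ and roots $z_j$. If $p=\sum p_jz^j$ has degree at most $D$, then $2^{-D}\max|p_j|\le \mathrm M(p)\le\sum|p_j|$ (Mahler, 1960).

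**Proof of Lemma 4.** We show that for every $R\ge K^2X$,

$$|F_G(\xi;e_n)|\le BR^{C\sqrt N}|\xi|\quad\text{if }|\xi|\ge K^2X\text{ and }|n|\le R+\frac{|\xi|}{K^2X}. \tag{A.2}$$

The lemma then follows by expanding $\varphi$ in its Fourier series. For the frequencies up to $R^2$, use (A.2) with $R^2$ in place of $R$. For the others use (2); their coefficients have total modulus at most $e^{-\sqrt R}\|\varphi\|_{(R)}\le\|\varphi\|_{(R)}/\Delta$.

For $|\xi|\ge R^2$, (A.2) is contained in the hypothesis. It remains to treat $K^2X\le|\xi|\le R^2$ and $|n|\le R^2$.

*Step 1: an annihilating polynomial.* Let $D=\lceil\sqrt{3N}\rceil\le3K$ and $z_\nu=e^{2\pi iy_\nu}$. Since $(D+1)^2>3N$, there is a nonzero polynomial $P(\xi,z)=\sum_jP_j(\xi)z^j$, of degree at most $D$ in each variable, that vanishes at all the points $(0,z_\nu)$ and $(\pm\lambda_\nu,z_\nu)$. Normalize its largest coefficient to have modulus 1. Then

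$$\hat T_n(\xi)=\sum_jP_j(\xi)F_G(\xi;e_{n+j})$$

is a sum of polynomial multiples of the $e^{-it_\nu\xi}$. It is thus the transform of a distribution supported on at most $N$ points.

For $|n|\le R^5$ and $|\xi|\ge R^6$, the hypothesis bounds $\hat T_n$ by $B(D+1)^2(1+|\xi|)^{D+1}$. Lemma 2 gives

$$|\hat T_n(\xi)|\le BR^{CD}\qquad(|n|\le R^5,\ |\xi|\le R^6). \tag{A.3}$$

*Step 2: a recurrence in $n$.* Fix a real $\xi$ with $K^2X-1\le|\xi|\le2R^2$, and suppose $p=P(\xi,\cdot)$ is not zero. Up to a factor of modulus 1, $p/\mathrm M(p)$ is a product of at most $D$ factors $p_j(z)$, each of the form $z-w_j$ or $1-w_jz$ with $|w_j|\le1$.

Let $f_n=\mathrm M(p)F_G(\xi;e_n)$, and let $S$ be the shift $(Sf)_n=f_{n+1}$. By (2), the hypothesis and (A.3), respectively,

$$|f_n|\le\Delta R^{CD}\ \ (n\in\mathbb Z),\qquad|f_n|\le BR^{CD}\ \ (0\le n\le D),$$

$$\Big|\Big(\prod_j p_j(S)f\Big)_n\Big|\le BR^{CD}\ \ (|n|\le R^5).$$

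Call a factor *damped* if $|w_j|\le1-R^{-2}$. On bounded sequences a damped factor is inverted by convolution with a geometric sequence. The $l_1$ norm of that sequence, with weight $e^{|n|/(2R^2)}$, is at most $CR^2$.

Let $\tilde f$ be the result of applying only the undamped factors to $f$. Inverting the damped factors gives, for $|n|\le R^4$,

$$|\tilde f_n|\le(CR^2)^D\big\{BR^{CD}+2^D\Delta R^{CD}e^{-(R^5-R^4)/(2R^2)}\big\}\le BR^{CD}.$$

For an undamped factor, $|w_j|^{\pm n}\le C$ when $|n|\le R^2$. Solving the first order recurrence from $n=0$ shows that every sequence $v$ satisfies

$$\sup_{|n|\le R^2}|v_n|\le C|v_0|+CR^2\sup_{|n|\le R^2}|(p_j(S)v)_n| .$$

Use this to remove the undamped factors from $\tilde f$ one at a time. Each intermediate sequence is at most $2^DBR^{CD}$ at $n=0$. We obtain $|f_n|\le BR^{CD}$ for $|n|\le R^2$. Hence, for every $j$,

$$|P_j(\xi)F_G(\xi;e_n)|\le BR^{CD}\qquad(|n|\le R^2). \tag{A.4}$$

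This also holds trivially when $p=0$.

*Step 3: dividing by $P_j$.* Choose $j$ so that $P_j$ has a coefficient of modulus 1, and let $K^2X\le|\xi_0|\le R^2$. By (2), $|P_jF_G|\le\Delta R^{CD}$ on the disc $|\xi-\xi_0|\le1$. The bound (A.4) holds on its real diameter.

In either half disc, the arc has harmonic measure at most $C/K$ at points within $1/K$ of $\xi_0$. Since $\Delta^{C/K}\le C$, the two-constants theorem extends (A.4) to the disc $|\xi-\xi_0|\le1/K$.

Some circle about $\xi_0$ in this disc stays at distance at least $1/R$ from the roots of $P_j$. On that circle $|P_j|\ge R^{-CD}$, because $\mathrm M(P_j)\ge2^{-D}$. The maximum principle gives $|F_G(\xi_0;e_n)|\le BR^{CD}$, which proves (A.2). □

**Proof of Lemma 5.** Let

$$Q(\xi)=\prod_\mu\frac{(\xi-\mu)(\xi-i)}{\mu-i},$$

where $\mu$ runs over the at most $2N+1$ values $0,\pm\lambda_\nu$. Then $|Q(\xi)|\le(1+|\xi|)^{4N+2}$, however large the $\lambda_\nu$ are.

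The distribution $T=Q(-i\,d/dt)U_G^\pm$ is supported on the intercepts, and $\hat T=QF_G$. Lemma 2 gives $\|T*\rho_{\varepsilon_0}\|_\infty\le Be^{CN\ell^2}$.

The function $\rho_{\varepsilon_0}*U_G^\pm$ vanishes on one side of the block. It is therefore recovered from $T*\rho_{\varepsilon_0}$ by successive convolutions with the one-sided kernels $\pm i(e^{i\mu t}-e^{-t})1_{\pm t>0}$. Each convolution multiplies the supremum over $[-2,2]$ by at most $C$. □

**Proof of Theorem 3.** We may assume $\|f_K-g\|_2\le1$, so the setting of Section 4 applies. We construct a linear functional that is large on $f_K$ and negligible on $g$.

*Step 1: the functional.* Let $b$ be a trigonometric polynomial of period 1 and degree below $k=\lfloor K/2000\rfloor$, with $0\le b\le1$. Let $|t_*|\le1/2$. Both are chosen later. Write

$$a(y)=a_0(y)b(y)=\int\alpha(\zeta)e^{i\zeta y}d\zeta,\qquad w=(e^{-iKt}\Omega)*\rho_{\varepsilon_0}=\int\omega(\xi)e^{-i\xi t}d\xi .$$

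Then $\alpha$ is supported in $|\zeta|\le K/100$. Also $\omega$ is supported in $|\xi-K|\le K/200$, and $|\omega|\le1$. Define the filtered backprojection

$$\Phi(t,s)=\int\xi\,\omega(\xi)\alpha(\xi s)e^{-i\xi t}d\xi=\frac i{2\pi}\int a(y)w'(t+ys)\,dy,$$

and put $\mathcal L(v)=\iint v(t,s)\Phi(t-t_*,s)\,dt\,ds$.

The first formula shows that $\Phi$ vanishes for $|s|>1/50$, that $\int\Phi\,dt=0$, and that $\int\Phi(t-ys,s)\,ds=a(y)w(t)$. So $\mathcal L$ annihilates functions of $s$ alone, and for bounded $\phi$,

$$\mathcal L\big(\phi(t+ys)\big)=a(y)\int w(t-t_*)\phi(t)\,dt. \tag{A.5}$$

Splitting the second formula at $|y|=3$ and using (1) gives $\iint_{|t|\ge1}|\Phi|\le e^{-cK/\ell}$. Put $v=(f_K-g)1_{\mathcal B}$. Since $|g|\le\Delta$ on the whole plane and $L\le K/\ell^2$,

$$\mathcal L(f_K)=\mathcal L(g)+\mathcal L(v)+o(1). \tag{A.6}$$

*Step 2: the choice of $t_*$.* If $b=\sum b_ne_n$, then $\mathcal L(v)=\sum b_n\sigma_n(t_*)$, where

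$$\sigma_n(t_*)=\int\omega(\xi)e^{i\xi t_*}\int\alpha_0(\zeta-2\pi n)\,\hat v(\xi,\zeta/\xi)\,d\zeta\,d\xi$$

and $\hat v$ is the transform in $t$. The translates $\alpha_0(\cdot-2\pi n)$ satisfy a Bessel inequality, because $\sum_na_0(y+n)^2\le4$. Plancherel's theorem then gives $\int\sum_n|\sigma_n(t_*)|^2dt_*\le CK\|f_K-g\|_2^2$.

For a block $I$, let $N_I$ be its number of joints and $r_I$ the distance from $t_*$ to its hull. Outside a set of $t_*$ of measure at most $5/K$, every $r_I\ge K^{-3}$. The integral of $\sum_IN_I/r_I$ over the remaining $t_*$ is at most $Cq\ell$. By Markov's inequality we can fix $t_*$, independently of $b$, so that

$$r_I\ge K^{-3}\text{ for all }I,\qquad\sum_I\frac{N_I}{r_I}\le Cq\ell,\qquad|\mathcal L(v)|\le C\sqrt K\,\|f_K-g\|_2 . \tag{A.7}$$

Restrict each unit that depends on $t$ to the line $s=0$. Write the restriction as the entire function that agrees with it near $t_*$, plus one term for each joint. That term is $\beta_\nu\kappa_\nu^+$ if $t_\nu>t_*$, and $\beta_\nu\kappa_\nu^-$ if $t_\nu<t_*$.

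By (A.5), $\mathcal L(g)$ splits into contributions of these entire parts and of the joints. Joints in no block have $|t_\nu|>1$, and by (1) they contribute $o(1)$ in all. A group $G$ contributes

$$\int e^{-iK(t-t_*)}\Omega(t-t_*)\,\big(\rho_{\varepsilon_0}*U_G^\pm(\cdot;b)\big)(t)\,dt. \tag{A.8}$$

*Step 3: cutting by slope.* To *cut* a group of $N$ joints at scale $R\ge K^7$, place its slopes on $\mathbb R/\mathbb Z$ and separate them at all gaps longer than $4/R$. Each part $G'$ spans an arc $J$ of length at most $4N/R$. Let $J^+$ be the $1/R$-neighborhood of $J$, fix $y'\in J$, and put

$$\chi=1_{J^+}*\rho_{1/R},\qquad\upsilon=\big((y-y')1_{J^+}\big)*\rho_{1/R}.$$

On $J$ we have $\chi=1$ and $\upsilon=y-y'$, and $\chi$ vanishes at the slopes of the other parts. The decay of $\hat\rho$ gives

$$\|\chi\|_{(R)}\le CN\le K^3,\qquad \|\upsilon\|_{(R)}\le CN^2/R\le K^5/R .$$

Bernstein's inequality gives $|b^{(j)}|\le K^j$. Suppose that $R\ge K^{12}$ and that $b$ vanishes to order $n\ge0$ at $y'$. Then $\varphi=\chi\sum_{j\ge n}b^{(j)}(y')\upsilon^j/j!$ equals $b$ on $G'$ and 0 on the other parts, and

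$$\|\varphi\|_{(R)}\le K^4R^{-n/2}. \tag{A.9}$$

*Step 4: prescribing zeros of $b$.* Fix a block $I$. Put $\Gamma=cKr_I/\ell$, with $c$ so small that $\int_{|t|\ge r_I/2}\Omega\le Ke^{-3\Gamma}$.

First cut $I$ at scale $K^7$. The parts are the groups of depth 0, and each lies in an arc of length at most $K^{-4}$. Expand $\chi$, using Lemma 3 for the frequencies up to $K^{14}$ and (2) for the rest. This shows that the parts satisfy $[G]_{K^{27}}\le K^4$.

We now process groups recursively. A group of depth $j$ will satisfy

$$[G]_{X_j}\le K^4e^{j\Gamma/(4\ell)},\qquad X_j=K^{27+2j}. \tag{A.10}$$

Sizes will at least halve at each step, so $j\le3\ell$ and $X_{j+1}\le e^{7\ell^2}$. Given such a group $G$ with $N$ joints, define $R$ by

$$\log R=\frac{\Gamma}{C_0\ell\sqrt N}.$$

Here $C_0\ge1$ is so large that $R^{1+C\sqrt N}\le e^{\Gamma/(4\ell)}$, with $C$ the constant of Lemma 4. There are two cases.

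*Case 1: $\log R<7\ell^2$.* Declare $G$ terminal. If $N\le L$, require $b$ to vanish at each of its slopes. Otherwise require $b$ to vanish to order $\lceil L\rceil$ at one of them. By Taylor's theorem, in either event $|b|\le K^{-3L}\le K^{-11}/\Delta$ at all slopes of $G$. So $G$ contributes $O(K^{-10})$.

In this case $1\le C\ell^3\sqrt N/\Gamma$. The number of zeros prescribed, counted with multiplicity, is therefore at most

$$C\ell^3\min(N,L)\sqrt N/\Gamma. \tag{A.11}$$

*Case 2: $\log R\ge7\ell^2$.* Here $\Gamma\ge\ell^3$ and $R\ge K^2X_j$. Cut $G$ at scale $R$. The parts with at most $N/2$ joints become groups of depth $j+1$. They satisfy (A.10) by Lemma 4 with $\varphi=\chi$.

If there is a larger part $G'$, declare it terminal. Suppose $b$ vanishes to order $n$ at $y'$. By (A.9), (A.10) and Lemma 4,

$$[G,\varphi]_{X_{j+1}}\le K^4e^\Gamma R^{-n/2}.$$

Note that $U_{G'}^\pm(\cdot;b)=U_G^\pm(\cdot;\varphi)$. Combining Lemma 5 with the trivial bound $2\Delta\sup|\varphi|$ gives, on $[-2,2]$,

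$$|\rho_{\varepsilon_0}*U_{G'}^\pm(\cdot;b)|\le K^4e^{\Gamma+H}R^{-n/2},\qquad H=\min(CN\ell^2,2L).$$

If $H\le\Gamma$, take $n=0$. Otherwise prescribe a zero of order $n=\lceil2H/\log R\rceil\le3H/\log R$, which again obeys (A.11). In both events the last display is at most $K^4e^{2\Gamma}$.

The function bounded there vanishes within $r_I/2$ of $t_*$. So the contribution (A.8) of $G'$ is at most $K^5e^{-\Gamma}+C\Delta Ke^{-cK/\ell}=O(K^{-10})$. The second term accounts for $|t|>2$.

The terminal groups partition the blocks, and each has at least half of the $N$ joints appearing in its bound (A.11). Also $\min(N,L)\sqrt N\le N\sqrt L$. By (A.7), the total number of prescribed zeros is at most

$$C\ell^3\sqrt L\sum_I\frac{N_I\,\ell}{Kr_I}\le\frac{C\ell^5q\sqrt L}{K}\le\frac k2,$$

provided the constant in the theorem is small enough.

*Step 5: conclusion.* Consider the polynomials in $z=e^{2\pi iy}$ of degree below $k$ that have all the prescribed zeros. They form a space of dimension at least $k/2$. Let $\{p_j\}$ be an orthonormal basis of it in $L_2(\mathbb R/\mathbb Z)$, and take

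$$b=k^{-1}\sum_j|p_j|^2 .$$

Then $b$ has the prescribed zeros and $\int_0^1b\ge1/2$. Also $0\le b\le1$, since the same sum over an orthonormal basis of all polynomials of degree below $k$ is identically $k$.

With this $b$, the joints contribute $o(1)$ to $\mathcal L(g)$. The entire part of a unit is annihilated by $w$ unless it is a sinusoid with $\lambda_\nu\ge K/2$. Such a unit has a joint within $\pi/K$ of $t_*$. Its block has $\Gamma\le C$ and falls wholly under Case 1, so $|b(y_\nu)|\le K^{-11}/\Delta$. Hence $\mathcal L(g)=o(1)$.

On the other hand, $\sum_{j<K}b(j/K)=K\int_0^1b\ge K/2$. By (A.5) and $|\theta_j|\le1$,

$$|\mathcal L(f_K)|=\frac{\hat\rho(\varepsilon_0K)}{2(K+1)}\Big|\sum_{j=0}^Ka_0(j/K)\,b(j/K)\,e^{i\theta_j}\Big|\ge c .$$

Now (A.6) and (A.7) give $\|f_K-g\|_2\ge cK^{-1/2}$. □

**Proof of Theorem 0.** Part a follows from Theorems 2 and 3, because $\|f_K\|_2$ is of order $K^{-1/2}$ and $A\ge1$. The upper bound in part b is Theorem 1.

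For the lower bound, suppose $q<K$. Then some $h=\sum_{j=0}^Ka_j\cos(Kt+js)$ with $\sum|a_j|=1$ is orthogonal to the constant function and to all $q$ units. Since $\|h\|_2\ge cK^{-1/2}$, it is not reproduced to within $K^{-A}$. □

**Proof of Corollary 1.** Put $\alpha=\max\{1/2+\theta/4,\theta\}$, and fix a small $\epsilon>0$.

For the upper bound, discard the shells with $K>q^{\alpha-\epsilon}$, at a cost of $q^{-m(\alpha-\epsilon)}$. Embed those with $K\le q^{1/3}$ exactly, using $O(q^{2/3})$ units. Each of the $O(\log q)$ remaining shells has coefficients of total modulus at most $C\sqrt K$. Normalize it, and reproduce it with $A=3m+1$ and weight bound $\Delta/q^2$.

If $\theta\ge2/3$, Theorem 1 applies and uses at most $CK\ell$ units per shell. If $\theta<2/3$, then $\alpha<2/3$, and Theorem 2 uses at most $C\ell^3\max(K^2q^{-\theta/2},K^{3/2})$ units per shell. In both cases the total number of units is $o(q)$, the total weight is at most $\Delta$, and the added error is $O(q^{-m})$.

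For the lower bound, let $K$ be a power of 2 within a factor of 2 of $q^{\alpha+\epsilon}$. Take $f=K^{-m}f_K/\|f_K\|_2\in\mathcal F_m$. For large $q$, the hypotheses of Theorem 3 hold with $K^m\Delta$ in place of $\Delta$. Hence $\|f-g\|_2\ge cK^{-m}$ for all $g\in\Lambda(q,\Delta)$. Letting $\epsilon\to0$ completes the proof. □

## References

Berry, M.V. (1994). Faster than Fourier. In J.S. Anandan and J.L. Safko (Eds.), *Quantum coherence and reality* (pp. 55-65). Singapore: World Scientific.

Candès, E.J. (1999). Harmonic analysis of neural networks. *Applied and Computational Harmonic Analysis*, 6, 197-218.

Donoho, D.L. and P.B. Stark (1989). Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics*, 49, 906-931.

Eldan, R. and O. Shamir (2016). The power of depth for feedforward neural networks. *Proceedings of the 29th Conference on Learning Theory*, 907-940.

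Gallant, A.R. and H. White (1988). There exists a neural network that does not make avoidable mistakes. *Proceedings of the second annual IEEE conference on neural networks* (pp. I.657-I.664). New York: IEEE Press.

Li, B., Z. Shen, H. Yang and S. Zhang (2026). Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710.

Mahler, K. (1960). An application of Jensen's formula to polynomials. *Mathematika*, 7, 98-100.

McCaffrey, D.F. and A.R. Gallant (1991). Convergence rates for single hidden layer feedforward networks. North Carolina State University, Institute of Statistics Mimeograph Series No. 2207.

Mhaskar, H.N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8, 164-177.

Petrova, G. and P. Wojtaszczyk (2023). Limitations on approximation by deep and shallow neural networks. *Journal of Machine Learning Research*, 24. arXiv:2212.02223.

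Vardi, G. and O. Shamir (2020). Neural networks with small weights and depth-separation barriers. arXiv:2006.00625.

Wang, Y. (2026). Sharp approximation rates for shallow ReLU neural networks on critical Besov classes. arXiv:2609.06418.
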